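# SUB-DEPTH: SUBQUADRATIC STATE BEATS INSTANCE SERIAL DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two strategies are known for reasoning about directed reachability. Breadth-first search keeps linear state and takes one step per unit of depth. Repeated squaring takes logarithmically many steps and keeps quadratic state. We prove that the geometric interpolation between them is achievable. For every rational $\alpha\in[0,1]$, reachability in a layered graph with $N$ vertices and $D$ layers can be computed with **$\tilde O(N^{1+\alpha})$ bits of state in $\tilde O(D^{1-\alpha})$ steps**. A step is one continuous thought of a softmax Transformer, or one pass of a streaming algorithm. The algorithm is randomized and never errs.

On general $n$-vertex digraphs with instance serial depth $d$, state $n^{1+\varepsilon}$ gives $\tilde O(d^{1-\gamma})$ steps and state $n^{2-\gamma}$ gives $\tilde O(d^{\varepsilon})$ steps, where $\gamma=\gamma(\varepsilon)>0$. Both bounds hold for every $d$. We also show that deterministic reasoners with hard-attention lookups cannot match this: at polynomially subquadratic state they need about $d/2$ steps, up to polynomial depth.

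## 1 INTRODUCTION

How many reasoning steps does one instance require? CoT-Depth (Anonymous, 2027) answers with *instance serial depth* $d(x)$, the depth of a derivation of $x$ in a canonical rule system. For directed $s$-$t$ connectivity (STCON), that system is breadth-first search (BFS), and $d(x)$ is essentially the distance from $s$ to $t$. The paper proves a matching linear lower bound for a class of hard-attention models with polylogarithmic state.

The measure depends on the choice of BFS, since transitive closure has exponentially smaller depth. CoT-Depth sets this shortcut aside because it keeps $\Theta(n^2)$ facts per round, and leaves depth-optimality under a state bound open (its Remark 3.4 and Appendix Q). The underlying question is whether serial depth remains a barrier until the state becomes quadratic.

**A depth–state exchange law.** It does not. Any polynomial amount of extra state buys a polynomial saving in depth. For a layered graph with $N$ vertices and $D$ layers, suppressing logarithms:

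| Method | State | Steps |
|---|---|---|
| BFS | $N$ | $D$ |
| Theorem 3.3, $\alpha=1/2$ | $N^{3/2}$ | $\sqrt D$ |
| Theorem 3.3, any rational $\alpha\in[0,1]$ | $N^{1+\alpha}$ | $D^{1-\alpha}$ |
| Repeated squaring | $N^2$ | $1$ |

**Where the saving comes from.** Suppose we know which members of a random sample of vertices are reachable. Descendants of reachable samples are reachable, and ancestors of unreachable samples are not. Many vertices may remain undecided, and they may span a dense graph. We show that they nevertheless decompose into a few consecutive pieces with small transitive closures. The sample's ancestors and descendants can be computed in all parts of the graph at once, before the search arrives. Recursing on both this preparation and the undecided vertices gives the law.

**Our contributions.**

- **A sublinear upper bound at every intermediate state size.** We prove the exchange law (Theorem 3.3) and realize it in a Transformer with one attention layer and local prefill (Proposition 3.2).
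- **Per-instance bounds on all digraphs.** The reasoner stops by itself, without being told $d(x)$ (Corollary 3.4). The method also speeds up exact weighted dynamic programming in the streaming model (Corollary 3.6).
- **A regime where the linear law holds.** Deterministic hard-attention reasoners cannot beat bidirectional BFS below nearly quadratic state (Theorem 3.7). Randomness therefore saves polynomially many steps, and in one regime superpolynomially many (Theorem 3.8).

## 2 RELATED WORK

**Transformers on reachability.** Zhu et al. (2025) solve reachability with a number of continuous thoughts (Hao et al., 2024) equal to the diameter, by keeping a BFS frontier in superposition. The upper bound of CoT-Depth likewise carries a vector of facts from one step to the next. Merrill & Sabharwal (2025) obtain logarithmic depth by squaring, with polynomially many positions as workspace. Our attention layer is essentially the frontier-expansion head of Zhu et al., applied to many sets at once.

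**Streaming and parallel algorithms.** The sampling method of Ullman & Yannakakis (1991) gives $\tilde O(r)$ passes with $\tilde O(n^2/r)$ space. Jambulapati et al. (2019), building on Fineman (2018), obtain $n^{1/2+o(1)}$ passes with near-linear space. Azarmehr et al. (2026) still cite this as the state of the art. Kogan & Parter (2026) study the work needed for polylogarithmic parallel depth, a different resource.

At space $n^{2-\varepsilon}$, these pass bounds are fixed powers of $n$, so they do not improve on BFS when $d$ is a smaller power. To our knowledge, no earlier algorithm with polynomially subquadratic space achieved $\tilde O(d^{1-\Omega(1)})$ passes for all $d$.

**Barriers.** Some graphs keep polynomial diameter after any $n^{2-\varepsilon}$ shortcut edges are added (Hesse, 2003). Bernstein et al. (2026) prove polynomial lower bounds for shortcuts with auxiliary vertices. Our algorithm avoids these barriers because the subgraph it searches depends on the source. The streaming lower bounds of Guruswami & Onak (2016), Assadi & Raz (2020) and Chen et al. (2021) concern at most logarithmically many passes, and are consistent with our results.

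**Borrowed techniques.** Classifying vertices by random pivots comes from the parallel algorithms above. Drawing both positive and negative conclusions from a pivot is used in reachability indexes (Hanauer et al., 2021). We also use Cohen's (1997) idea of estimating ancestor counts by sampling, standard group testing, and Gabow's (1985) scaling. Our lower bound adapts the idea of Nisan's (2021) adversary for deterministic parallel matching. The new ingredients are the invariant satisfied by the undecided vertices, its decomposition, and the two-parameter recursion.

## 3 THEORETICAL FRAMEWORK: STATE AND SERIAL DEPTH

**Setting.** Let $G=(V,E)$ be a digraph. For $X\subseteq V$, write $\Gamma^+(X)$ and $\Gamma^-(X)$ for its out-neighbors and in-neighbors. Write $\mathrm{cl}(X)$ for the set reachable from $X$, including $X$. A graph is *layered* if $V$ has a known partition into nonempty sets $V_1,\dots,V_D$ and every edge goes from some $V_i$ to $V_{i+1}$.

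For an STCON instance, let $d=\mathrm{dist}(s,t)+1$ if $t$ is reachable. Otherwise let $d$ be one plus the largest finite distance from $s$. This agrees with the measure of CoT-Depth up to an additive $O(\log n)$. The notation $\tilde O$ hides powers of the logarithm of the number of vertices, with exponents that may depend on $\alpha$ or $\varepsilon$.

### 3.1 Formalization: Frontier Machines

**Definition 3.1 (Frontier machine).** *A frontier machine has $w$ registers, each holding a subset of $V$. Its* state size *is $w|V|$ bits. Initially the registers hold the query and are otherwise empty. In each round, the machine obtains $\Gamma^+(X)$ and $\Gamma^-(X)$ for every register $X$. It then overwrites its registers by applying a constant-depth, polynomial-size threshold circuit to these $3w$ sets. The circuit may depend on the round number but not on $E$. Designated bits signal halting and the output.*

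*A* randomized *machine is a distribution over such machines, sampled independently of the input.*

A round takes one pass over a stream of edges, using $O(w|V|)$ bits. Our circuits are explicit set operations, and their random sets can be drawn when needed and kept in registers. Our machines are therefore also polynomial-time streaming algorithms, for any edge order.

**Proposition 3.2 (Transformer realization).** *Consider a frontier machine with polynomially many registers and rounds. Given one prompt token per edge, it can be simulated by a log-precision Transformer that uses one continuous thought per round. The Transformer has residual width $O(w|V|)$, one softmax attention layer, and a constant-depth ReLU block of polynomial size.*

A continuous thought feeds the final hidden vector back as the next input. A randomized machine corresponds to randomly drawn weights. The proof is in Appendix B.

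### 3.2 Sufficiency: The Exchange Law

**Theorem 3.3 (Depth–state exchange).** *Fix an integer $p\ge0$. Consider layered graphs with $N$ vertices and $D\ge2$ layers. Let $0\le q\le\log_2N$ be an integer with $p+q\ge1$, and put $\alpha=q/(p+q)$. There is a randomized frontier machine with state size*
$$O\big(N^{1+\alpha}\log^{2p+4}N\big)$$
*that, given $S\subseteq V$, always outputs $\mathrm{cl}(S)$. For every graph and every $S$, with probability at least $1-N^{-3}$ it halts within*
$$O\big(D^{1-\alpha}\log^{5p+5}N\big)$$
*rounds. The implied constants depend only on $p$.*

*Proof sketch (full proof in Appendix A).* Call a vertex set *$\tau$-split* if there is a set $F$ such that each member has at most $\tau$ ancestors in $F$ and at most $\tau$ descendants outside $F$. Write $N=K^{p+q}$ and $D\approx\lambda^{p+q}$. We solve any $K^{p+q}$-split instance of depth $\lambda^{p+q}$ with about $K^q$ registers in about $\lambda^p$ rounds.

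Cut the instance into blocks of depth $\lambda^{p+j}$, for $j=0,\dots,q$. Blocks at level $0$ are handled by BFS. At level $j$, about $K^{q-j}$ simultaneous searches find the ancestors and descendants of a random sample. Whatever sources arrive later, this sample leaves only a $K^{p+j}$-split set undecided. That set is an instance with parameters $(p-1,j+1)$.

A search at level $j+1$ therefore costs $\lambda\cdot\lambda^{p-1}$ rounds and $K^{j+1}$ registers. We can afford $K^{q-j-1}$ such searches at once, which is what the next level needs.

**Corollary 3.4 (Per-instance budgets on all digraphs).** *STCON on $n$ vertices has always-correct randomized frontier machines with the following guarantees. Each round bound holds, on every instance it covers, with probability $1-O(1/n)$. No machine is told $d$.*

- ***(i)*** *For rational $\alpha\in[0,1]$ and $d_0\le n$: state $\tilde O((nd_0)^{1+\alpha})$, and $\tilde O(d^{1-\alpha})$ rounds whenever $d\le d_0$.*
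- ***(ii)*** *For every $\varepsilon\in(0,1)$ and some $\gamma>0$: state $O(n^{1+\varepsilon})$, and $\tilde O(d^{1-\gamma})$ rounds for all $d$.*
- ***(iii)*** *For every $\varepsilon\in(0,1)$ and some $\gamma>0$: state $O(n^{2-\gamma})$, and $\tilde O(d^{\varepsilon})$ rounds for all $d$.*

The logarithmic factors in Theorem 3.3 do not depend on $q$. Taking $p=1$ and $q=\lceil\log_2D\rceil-1$ gives the following.

**Corollary 3.5 (Polylogarithmic budget).** *In Theorem 3.3, state $O(N^{2-1/\lceil\log_2D\rceil}\log^6N)$ suffices for $O(\log^{10}N)$ rounds.*

**Corollary 3.6 (Weighted dynamic programming).** *Fix rational $\alpha\in[0,1]$. Let a layered graph have integer weights in $[-W,W]$, where $W\ge2$. Exact distances from a given vertex can be computed in $\tilde O(D^{1-\alpha}\log W)$ expected streaming passes, with $\tilde O((ND)^{1+\alpha}+N\log W)$ bits.*

### 3.3 Necessity: Deterministic Hard Attention Obeys the Linear Law

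A *lookup* specifies an ordered list of vertex pairs. It returns the first listed pair that is an edge, or reports that there is none. This captures a hard-attention head with arbitrary content scores over locally encoded edge tokens, with ties broken by content. One round of a frontier machine with state size $B$ is determined by $2B$ lookups.

**Theorem 3.7 (Deterministic floor).** *There is an absolute constant $c>0$ with the following property. Let $k\ge2$ be even and $m\ge2$. Consider graphs with layers $\{s\},V_1,\dots,V_k,\{t\}$, where $|V_i|=m$. Suppose a deterministic algorithm decides STCON on all these graphs using at most $Q$ simultaneous lookups per round, where*
$$1\le Q\le \frac{c\,m^2}{k^3\log^2m}.$$
*Then it takes at least $k/2$ rounds on some instance with $\mathrm{dist}(s,t)=k+1$. This holds even with unlimited memory and computation.*

*Proof sketch (full proof in Appendix C).* In each round, an adversary turns a small fraction of the vertices into dead ends or unreachable sources. Every long list can then be answered by a useless edge near its beginning. Few other pairs are ruled out, so the path need only advance by one edge from each end.

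### 3.4 Randomized–Deterministic Separation

**Theorem 3.8 (Separation).** *Consider the graphs of Theorem 3.7, with $N=km+2$ sufficiently large.*

- ***(i)*** *Fix rational $\alpha\in(0,1)$ and let $k\le N^{(1-\alpha)/6}$. At state size $\tilde O(N^{1+\alpha})$, a randomized frontier machine takes $\tilde O(k^{1-\alpha})$ rounds with high probability. Every deterministic one needs at least $k/2$.*
- ***(ii)*** *For some $k=2^{\Theta(\sqrt{\log N})}$ and a common state size, a randomized machine takes $O(\log^{10}N)$ rounds with high probability. Every deterministic one needs $2^{\Omega(\sqrt{\log N})}$.*

*Proof.* Theorem 3.7 applies to all state sizes up to $c'N^2/(k^5\log^2N)$, for an absolute $c'>0$. In (i), this exceeds the state size of Theorem 3.3. For (ii), let $\log_2k=\lceil\sqrt{\log_2N}/3\rceil$. Corollary 3.5 then uses state $\tilde O(N^2\,2^{-3\sqrt{\log_2N}})$, whereas $k^5=O(2^{(5/3)\sqrt{\log_2N}})$. ∎

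## 4 CONCLUSION

Serial depth can be traded for state across the whole range from linear to quadratic. The linear law of CoT-Depth extends to deterministic hard-attention reasoners in the range of Theorem 3.7. It fails for randomized reasoners at every polynomially superlinear state size. By averaging, every input distribution also admits a single, always-correct choice of weights that is fast on all but an $O(1/n)$ fraction of instances.

These are expressivity results, and we make no claim about learning. They do not contradict the polylogarithmic-state lower bound of CoT-Depth, and they give no polynomial speedup at state $n\,\mathrm{polylog}(n)$. We leave open whether the exponent $1-\alpha$ is optimal, and whether the dependence on $d_0$ in Corollary 3.4(i) can be removed.

## A PROOF OF THEOREM 3.3 (SUFFICIENCY)

We may assume that $N$ is large in terms of $p$, since otherwise BFS suffices. Put $\Lambda=\lfloor\log_2N\rfloor+1$, and let $C$ be a sufficiently large absolute integer.

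### A.1 Split Sets and Forward Partitions

For $A\subseteq V$, write $u\preceq_Av$ if $G[A]$ contains a path from $u$ to $v$, possibly of length zero. Then $u$ is an *ancestor* of $v$ in $G[A]$, and $v$ is a *descendant* of $u$. Let
$$\mathrm{cl}_A(S)=\{v:\ u\preceq_Av\text{ for some }u\in S\cap A\}.$$
A *closure query* in $A$ asks for this set, or for its analogue with all edges reversed.

A set $A$ is *$\tau$-light* if every vertex has at most $\tau$ ancestors and at most $\tau$ descendants in $G[A]$.

It is *$\tau$-split* if there is a set $F$ such that, in $G[A]$, every vertex has at most $\tau$ ancestors in $F$ and at most $\tau$ descendants outside $F$. The algorithm need not know $F$. Both properties pass to subsets. Both are preserved by reversing all edges, if $F$ is replaced by its complement.

An ordered partition $(P_1,\dots,P_J)$ of a set $B$ is *forward* if no edge goes from a later part to an earlier one. Empty parts are allowed. Replacing a part by a forward partition of that part preserves the property.

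A path in $G[B]$ cannot leave a part and return to it. Hence
$$\mathrm{cl}_{P_i}(S)=\mathrm{cl}_B(S\cap P_i)\cap P_i.\tag{1}$$
Moreover, if $R=\mathrm{cl}_B(S)\cap(P_1\cup\dots\cup P_{i-1})$, then
$$\mathrm{cl}_B(S)\cap P_i=\mathrm{cl}_{P_i}\big(S\cup\Gamma^+(R)\big).\tag{2}$$

### A.2 Decomposing a Split Set

**Lemma A.1 (Volume test).** *Let $A\subseteq V$ and $\theta\ge1$. One batch of $O(\Lambda)$ closure queries in $A$ produces a set $I_\theta(A)\subseteq A$ that is closed under descendants in $G[A]$. With probability at least $1-N^{-7}$:*

- *every member of $I_\theta(A)$ has more than $\theta$ ancestors in $G[A]$;*
- *every other vertex of $A$ has fewer than $8\theta$.*

*Symmetrically, we obtain a set $O_\theta(A)$ that is closed under ancestors and satisfies the same bounds for descendants.*

*Proof.* Choose $C\Lambda$ independent subsets of $A$, each including every vertex independently with probability $1/(4\theta)$. Let $I_\theta(A)$ consist of the vertices that lie in at least half of their closures. This set is closed under descendants.

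A vertex with at most $\theta$ ancestors lies in a given closure with probability at most $1/4$. With at least $8\theta$ ancestors, the probability is at least $1-e^{-2}>3/4$. Apply Hoeffding's inequality and a union bound. ∎

**Lemma A.2 (Decomposition).** *Let $B$ be $\tau$-split, with $\tau\ge1$. Using $O(\Lambda^2)$ batches of $O(\Lambda)$ closure queries in $B$, we can compute a forward partition of $B$ into $O(\Lambda^2)$ parts. If all volume tests succeed, every part is $512\tau$-light.*

*Proof.* We repeatedly refine a forward partition. By (1), closure queries in $B$ suffice to test any current part.

**Stage 1: bounding one direction.** Start with $A=B$. Compute $I=I_{4\tau}(A)$ and $O=O_{4\tau}(A)$, and replace $A$ by
$$(A\setminus I,\quad I\cap O,\quad I\setminus O).$$
This is forward because, within $G[A]$, no edge leaves $I$ and no edge enters $O$. Vertices in the first part have fewer than $32\tau$ ancestors in $G[A]$. Those in the last part have fewer than $32\tau$ descendants.

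We claim that $|I\cap O|\le|A|/2$. Let $F$ witness that $A$ is $\tau$-split. Counting by $v$, there are at most $\tau|A|$ pairs $u\preceq_Av$ with $u\in F$. Each $u\in O\cap F$ belongs to more than $4\tau$ of them as first member. Thus $|O\cap F|\le|A|/4$.

Counting by $u$, there are at most $\tau|A|$ pairs $u\preceq_Av$ with $v\notin F$. In the same way, $|I\setminus F|\le|A|/4$. The claim follows because $I\cap O\subseteq(O\cap F)\cup(I\setminus F)$.

Repeat with $A=I\cap O$. After $\Lambda$ iterations the middle part is empty.

**Stage 2: bounding the other direction.** Consider a part $A$ in which every vertex has fewer than $32\tau$ ancestors. There are at most $32\tau|A|$ pairs $u\preceq_Av$, so $O=O_{64\tau}(A)$ has size at most $|A|/2$.

Replace $A$ by $(O,A\setminus O)$. The second part is $512\tau$-light. Repeat on the first part, for $\Lambda$ iterations in total. Parts with few descendants are treated symmetrically.

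Stage 1 creates $O(\Lambda)$ parts, and Stage 2 uses $O(\Lambda)$ tests on each. Any set left over after the prescribed iterations is kept as a part. Such sets are empty when all tests succeed. ∎

### A.3 Hubs and the Undecided Set

Let $P$ be $512\tau$-light, and let $1\le\tau'\le\tau$. Choose a set $H\subseteq P$ of *hubs* by including each vertex independently with probability
$$\rho=\min\{1,\ C\Lambda/\tau'\}.$$

**Lemma A.3 (Hub table).** *One batch of $O(\Lambda^2\tau/\tau')$ closure queries in $P$ produces a table occupying $O(\Lambda^2\tau/\tau')$ registers. With probability at least $1-N^{-7}$, a constant-depth, polynomial-size circuit reads from it whether $h\preceq_Pv$ and whether $v\preceq_Ph$, for all $h\in H$ and $v\in P$.*

*Proof.* The expected number of hubs among a vertex's ancestors or descendants is $O(\Lambda\tau/\tau')$. By Chernoff's inequality, there is an integer $\beta=O(\Lambda\tau/\tau')$ that bounds all these numbers with probability at least $1-N^{-8}$.

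Take $C\Lambda$ independent uniform colorings of $H$ with $2\beta$ colors. Store every color class and its closures in both directions. Report $h\preceq_Pv$ exactly when, in every coloring, $v$ lies in the forward closure of the class containing $h$.

A true relation is always reported. If $h\not\preceq_Pv$, a coloring passes this test only when $h$ shares its color with a hub ancestor of $v$. This has probability at most $1/2$. A false report therefore has probability at most $2^{-C\Lambda}$. Take a union bound over pairs and both directions. ∎

For a source set $S$, put $F=\mathrm{cl}_P(S)$. A correct table determines $H\cap F$, since $h\in F$ exactly when some $u\in S\cap P$ satisfies $u\preceq_Ph$. It therefore determines
$$\begin{aligned}
Y&=\{v:\ h\preceq_Pv\text{ for some }h\in H\cap F\},\\
Z&=\{v:\ v\preceq_Ph\text{ for some }h\in H\setminus F\},\\
U&=P\setminus(Y\cup Z).
\end{aligned}$$
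These sets are computable in constant depth, without further access to the edges.

**Lemma A.4 (The undecided set is split).** *We always have*
$$\mathrm{cl}_P(S)=Y\cup\mathrm{cl}_U(S).\tag{3}$$
*If $S$ is fixed independently of $H$, then $U$ is $\tau'$-split with probability at least $1-N^{-7}$. If $\tau'=1$, then $U=\varnothing$.*

*Proof.* Since $F$ is closed under descendants in $G[P]$, we have $Y\subseteq F$ and $Z\cap F=\varnothing$. In particular, the right side of (3) is contained in the left.

Conversely, let $v\in F\setminus Y$, and take a path in $G[P]$ from $S$ to $v$. The path lies in $F$, so it avoids $Z$. It also avoids $Y$, because $Y$ is closed under descendants and $v\notin Y$. Thus it lies in $U$, proving (3).

If $\rho=1$, as happens when $\tau'=1$, every vertex is a hub and $U$ is empty. Suppose $\rho<1$. The set $F$ does not depend on $H$. A vertex with more than $\tau'$ ancestors in $F$ has a hub among them, and hence lies in $Y$, except with probability at most
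$$(1-\rho)^{\tau'}\le e^{-C\Lambda}.$$
Likewise, a vertex with more than $\tau'$ descendants outside $F$ lies in $Z$, except with that probability. By a union bound, $F$ witnesses that $U$ is $\tau'$-split. ∎

A *$(\tau,\tau')$-index* of a $\tau$-split set $B$ consists of the partition from Lemma A.2 and a hub table for each part. By (1), building it takes $O(\Lambda^2)$ batches of $O(\Lambda^2\tau/\tau')$ closure queries in $B$. It occupies $O(\Lambda^4\tau/\tau')$ registers.

### A.4 The Recursion

Fix
$$K=N^{1/(p+q)},\qquad\lambda=\lceil D^{1/(p+q)}\rceil.$$
For $0\le a\le p$ and $0\le b\le q$, we define a procedure $\mathrm{Close}_{a,b}(A,S)$ that computes $\mathrm{cl}_A(S)$. It assumes that:

- $A$ is $K^{a+b}$-split;
- $A$ lies in a prescribed window of at most $\lambda^{a+b}$ consecutive layers.

The whole graph satisfies these assumptions for $(a,b)=(p,q)$.

Every procedure follows a fixed schedule and uses only the edges inside its window. Copies on disjoint windows can run simultaneously in the same registers. Each copy uses its own coordinates, and ignores the value of $\Gamma^+$ on its first layer and of $\Gamma^-$ on its last. Every volume test, hub sample and coloring uses fresh randomness.

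**The case $a\ge1$.** For $j=0,\dots,b$, divide the window into consecutive windows of $\lambda^{a+j}$ layers, the last possibly shorter. Their intersections with $A$ are the *level-$j$ blocks*. Every block is $K^{a+b}$-split.

We construct routines $\mathcal O_0,\dots,\mathcal O_b$, where $\mathcal O_j$ answers closure queries in level-$j$ blocks. The routine $\mathcal O_0$ is BFS.

Given $\mathcal O_j$ with $j<b$, use it to build a $(K^{a+b},K^{a+j})$-index of every level-$j$ block, simultaneously. A level-$(j+1)$ block $B$ consists of at most $\lambda$ level-$j$ blocks. Concatenating their partitions gives a forward partition of $B$ into $O(\lambda\Lambda^2)$ parts.

To answer a query $S$ in $B$, the routine $\mathcal O_{j+1}$ starts with $R=\varnothing$ and processes these parts in order. For each part $P$, it does the following.

1. Set $S_P=(S\cup\Gamma^+(R))\cap P$.
2. Use the hub table of $P$ to compute $Y$ and $U$ for the sources $S_P$.
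3. Replace $R$ by $R\cup Y\cup\mathrm{Close}_{a-1,j+1}(U,S_P)$.

By Lemma A.4, $U$ is $K^{a+j}$-split with high probability. It lies in a window of at most $\lambda^{a+j}$ layers. Since $(a-1)+(j+1)=a+j$, the recursive call meets its assumptions.

By (2) and (3), the final $R$ is $\mathrm{cl}_B(S)$. Reverse queries are answered symmetrically with the same index. Finally, $\mathrm{Close}_{a,b}$ applies $\mathcal O_b$ once, to the only level-$b$ block, which is $A$.

**The case $a=0$.** Use the same construction with level-$j$ blocks of $2^j$ layers, until one block covers the window. This takes at most $\Lambda$ doublings. The routine $\mathcal O_0$ is trivial, since a single layer contains no edges.

At every level, build a $(K^b,1)$-index. Lemma A.4 gives $U=\varnothing$, so the recursive call in step 3 is omitted.

### A.5 Rounds and Registers

We prove by induction on $a$ that $\mathrm{Close}_{a,b}$ uses at most $T_a$ rounds and $K^bM_a$ registers, where
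$$T_a=O(\lambda^a\Lambda^{5a+5}),\qquad M_a=O(\Lambda^{2a+4}).\tag{4}$$
Queries in one batch run simultaneously. They have separate working registers and share the index that they read. An index is discarded once the next has been built, so each invocation retains at most two levels of indexes.

**Base case.** For $a=0$, a query takes $O(\Lambda^2)$ rounds and $O(1)$ working registers. There are $O(\Lambda)$ levels, with $O(\Lambda^2)$ batches per level. Hence $T_0=O(\Lambda^5)$. The indexes dominate the space, giving $M_0=O(\Lambda^4)$.

**Rounds for $a\ge1$.** A query to $\mathcal O_0$ takes $O(\lambda^a)$ rounds. A query to any later routine takes $O(\lambda\Lambda^2T_{a-1})$ rounds. Since $b\le\Lambda$, there are $O(\Lambda^3)$ batches in total. Thus
$$T_a=O\big(\Lambda^3\lambda^a+\Lambda^5\lambda T_{a-1}\big).$$

**Registers for $a\ge1$.** One query to $\mathcal O_j$ uses $O(K^jM_{a-1})$ working registers. A batch for $\mathcal O_j$ contains $O(\Lambda^2K^{b-j})$ queries. The product is $O(\Lambda^2K^bM_{a-1})$ at every level. The indexes use $O(\Lambda^4K^b)$ further registers. Thus
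$$M_a=O(\Lambda^2M_{a-1}+\Lambda^4).$$

This proves (4). Finally, $K^q=N^\alpha$ and $\lambda^p\le2^pD^{1-\alpha}$, which gives the resource bounds of Theorem 3.3.

### A.6 Correctness

Indexes are reused across adaptive queries, so we must justify the independence required by Lemma A.4.

Consider an *ideal run* with the same random choices. All subroutines are executed, but every answer of an $\mathcal O_j$ or of $\mathrm{Close}$ is replaced by the true closure. Every table read is replaced by the true relation.

Call the following events in the ideal run *bad*:

1. A volume test fails.
2. A part satisfies the lightness assumption of Lemma A.3, but its hub table is incorrect.
3. An undecided set is not $\tau'$-split, for the parameter $\tau'$ of its index.

Each event of the first two kinds has probability at most $N^{-7}$, by Lemmas A.1 and A.3.

For the third kind, fix an invocation of $\mathrm{Close}$ and condition on its input. This input is determined before the invocation's own random choices. In the ideal run, the level-$j$ index depends only on the random choices made for that index, because all its queries receive true answers.

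The queries to $\mathcal O_{j+1}$ are either the invocation's input or the queries that build the level-$(j+1)$ index. They are therefore independent of the level-$j$ hubs. Now fix such a query and the level-$j$ partitions. When a part $P$ is processed, $R$ is the true closure restricted to the earlier parts. Hence $S_P$ is determined without reference to the hubs of $P$. Lemma A.4 applies, and the event has probability at most $N^{-7}$.

The number of possible bad events is at most a constant times the product of the numbers of rounds, registers and layers. For large $N$, this is at most $N^4$. Thus, with probability at least $1-N^{-3}$, none occurs.

In that case, all assumptions of the subroutines hold, and all parts are light by Lemma A.2. Induction on the order in which calls finish, using (1)–(3), shows that no replacement changes a value. The real run equals the ideal run and returns $\mathrm{cl}(S)$.

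**Removing errors.** In one further round, check the output $R$ against
$$R=S\cup\Gamma^+(R).$$
By induction on the layers, the only solution of this equation is $\mathrm{cl}(S)$. If the check fails, run BFS. The machine is now always correct. ∎

## B SIMULATION AND COROLLARIES

### B.1 Proof of Proposition 3.2

The prompt consists of a start token, the edge tokens, and a query token holding the initial registers. The token for $(u,v)$ carries the one-hot vectors $e_u$ and $e_v$. A thought carries the registers and a binary round counter, and is zero on the edge coordinates. Let $P=\mathrm{poly}(|V|)$ bound the context length, and put $\eta=\ln(4P^2)$.

For each register $X$, use one head whose score at the edge $(u,v)$ is $\eta\langle\mathbf 1_X,e_u\rangle$. Its score is $\eta$ at the start token and zero at all other non-edge tokens. Its value is $e_v$ at the edge $(u,v)$ and zero elsewhere.

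The softmax denominator lies between $e^\eta$ and $Pe^\eta$. Therefore output coordinate $v$ is at least $1/P$ if $v\in\Gamma^+(X)$. Otherwise it is at most $Pe^{-\eta}=1/(4P)$. Logarithmic precision preserves this gap, and two ReLUs convert it into an exact bit. A symmetric head computes $\Gamma^-(X)$.

ReLU networks evaluate threshold gates on bits with constant overhead. The feed-forward block evaluates the circuits for all rounds in parallel and selects one by the counter. It writes the new registers and increments the counter, subtracting the old contents to cancel the residual connection. The halting and output bits control the answer. ∎

### B.2 Proof of Corollary 3.4

For $\ell\le 2n$, form the layered graph on $V\times\{0,\dots,\ell\}$ with an edge $(u,i)\to(v,i+1)$ whenever $(u,v)\in E$ or $u=v$. A register on this graph is represented by $\ell+1$ registers on $V$, and a round on it takes one round on $G$.

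The closure of $X\times\{0\}$ gives all vertices within distance $\ell$ of $X$. Theorem 3.3 computes this ball with state $\tilde O((n\ell)^{1+\alpha})$ in $\tilde O(\ell^{1-\alpha})$ rounds.

Each machine tries $g=1,2,4,\dots$. In trial $g$, it computes a set of reachable vertices that, with high probability, contains the ball of radius $g$ about $s$. It answers YES if the set contains $t$. It answers NO if the set contains $s$, omits $t$, and is closed under $\Gamma^+$. Both answers are always correct.

A successful trial with $g\ge d$ ends the computation. The machine falls back to BFS if no trial with $g\le2n$ does so. It remains to describe one trial.

**(i)** Use the ball computation directly, falling back to BFS once $g>2d_0$.

**(ii)** Put $\delta=\varepsilon/3$ and choose rational $\alpha\in(0,\varepsilon/3]$. Let $\ell=\min\{g,\lfloor n^\delta\rfloor\}$, and apply the radius-$\ell$ computation $\lceil g/\ell\rceil$ times. The state is
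$$\tilde O\big(n^{(1+\varepsilon/3)^2}\big)=O(n^{1+\varepsilon}).$$
Since $\ell=\Omega(g^\delta)$, the number of rounds is $\tilde O(g/\ell^\alpha)=\tilde O(g^{1-\alpha\delta})$.

**(iii)** Choose an integer $k\ge1/\varepsilon$, and put $\delta=1/(4k)$. If $g\le n^\delta$, use the ball computation with $\alpha=1-1/k$. This takes $\tilde O(g^\varepsilon)$ rounds and state $\tilde O(n^{2-1/(2k)})$.

If $g>n^\delta$, use the method of Ullman & Yannakakis with $r=\lceil n^{\delta\varepsilon}\rceil$. Sample $\lceil4(n/r)\ln n\rceil$ vertices independently and add $s$. Run $r$ rounds of BFS from each. Use repeated squaring to close the resulting relation on the samples. Return the union of the balls around the samples reached from $s$.

Fix one shortest path from $s$ to each reachable vertex. With probability at least $1-n^{-2}$, every run of $r$ consecutive vertices on these paths contains a sample. The returned set is then $\mathrm{cl}(\{s\})$. This uses state $\tilde O(n^{2-\delta\varepsilon})$ and $O(r+\log n)=\tilde O(g^\varepsilon)$ rounds.

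In all three cases there are $O(n)$ randomized calls in total. A union bound gives the stated probability. ∎

### B.3 Proof of Corollary 3.6

First discard the unreachable vertices, using Theorem 3.3. All paths from the source to a given vertex have the same number of edges. We may therefore add $W$ to every weight and correct the distances afterwards.

Let $w_i=\lfloor w/2^i\rfloor$, and let $\delta_i$ be the distances under $w_i$. For $i>\log_2(2W)$, these distances are zero. Given $\delta_{i+1}$, define
$$c(u,v)=w_i(u,v)+2\delta_{i+1}(u)-2\delta_{i+1}(v).$$
Since $w_i-2w_{i+1}\in\{0,1\}$, these costs are nonnegative. The distance to $v$ under $c$ is $\delta_i(v)-2\delta_{i+1}(v)$, which lies in $\{0,\dots,D\}$.

Form the $D$-layer graph on $V\times\{0,\dots,D\}$ with edges $(u,j)\to(v,j+c(u,v))$, whenever both endpoints exist. Its edges can be generated from the original stream. One closure computation from the source's zeroth copy finds the least reachable $j$ for every $v$, and hence $\delta_i$.

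There are $O(\log W)$ such computations. The BFS fallback changes the expected number of passes by at most a constant factor. ∎

## C PROOF OF THEOREM 3.7 (NECESSITY)

Put $\delta=1/(16k)$ and $z=\lceil3\delta^{-1}\ln m\rceil$. For sufficiently small $c$, the hypothesis implies that $m$ is large, that $k\le m^{2/3}$, and that
$$kQz^2<m^2/16.\tag{5}$$

The adversary labels each potential edge *present*, *absent* or *open*. Initially all are open. Some absent pairs will be designated *killed*.

### C.1 Invariants

After $r\le k/2-1$ rounds, all answers so far are determined by the decided pairs, and the following hold.

1. There are present paths from $s$ to a vertex $a\in V_r$, and from a vertex $b\in V_{k+1-r}$ to $t$. Initially $a=s$ and $b=t$. Each layer strictly between them has a set of *live* vertices, of size at least $m-4\delta mr\ge7m/8$.
2. Open pairs go from a live vertex to a live vertex, from $a$ to a live vertex, or from a live vertex to $b$. Every potential edge of these kinds is open or killed.
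3. At most $rQz^2$ pairs are killed. At most $m/4$ of them leave $a$, and at most $m/4$ enter $b$.
4. Some non-live vertices off the two paths are marked as *sinks* or *sources*, never both. Every present edge off the paths ends in a sink or starts at a source. Present edges leaving sinks end in sinks, and present edges entering sources start at sources.

Call a pair *inner* if both its endpoints are live.

### C.2 One Round

Suppose $r<k/2-1$, and consider the next round's lookups. For each lookup, take the first $z^2$ open inner pairs in its list, or all of them if there are fewer. Call these its *prefix*.

**Supplying useless edges.** Independently for each live vertex, mark it as a sink with probability $\delta$, as a source with probability $\delta$, and otherwise leave it unmarked. Declare an open inner pair present if its head is a new sink or its tail is a new source. This preserves the edge conditions in invariant 4.

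A prefix of size $z^2$ has at least $z$ distinct heads or at least $z$ distinct tails. It therefore contains a newly present edge, except with probability at most $(1-\delta)^z\le m^{-3}$. By Chernoff's inequality, a layer receives more than $4\delta m$ marks with probability at most $e^{-2\delta m/3}$.

Since $Q\le m^2$ and $k\le m^{2/3}$, some outcome avoids all these failures. Fix it. Kill every pair in every prefix that is still open. This kills at most $Qz^2$ pairs.

**Advancing the paths.** By (5), fewer than $m/4$ vertices have more than $m/4$ killed outgoing pairs. At least $7m/8$ live vertices of $V_{r+1}$ are unmarked, and at most $m/4$ pairs leaving $a$ are killed. Hence some unmarked live $a'\in V_{r+1}$ has $(a,a')$ open and at most $m/4$ killed outgoing pairs. Choose $b'\in V_{k-r}$ symmetrically.

Declare $(a,a')$ and $(b',b)$ present, and make $a',b'$ the new path ends. Remove the marked vertices and these two layers from the live sets. Declare absent every open pair that is no longer of a kind listed in invariant 2.

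All four invariants now hold again. All pairs leaving the old $a$ or entering the old $b$ are decided. Each lookup's list is therefore either decided completely, or decided up to a present edge. Its answer is determined.

### C.3 Conclusion

After $k/2-1$ rounds, two live layers remain. Declaring all open pairs absent gives a NO instance. Indeed, by invariant 4 an $s$-$t$ path can visit neither a sink nor a source, and the two present paths do not meet.

On the other hand, $a$ has at least $m/2$ open outgoing pairs, and $b$ has at least $m/2$ open incoming pairs. At least $m^2/4$ potential edges join their other endpoints. By (5), one of these is not killed, so it is open. Adding it and its two connecting edges gives a YES instance with $\mathrm{dist}(s,t)=k+1$.

The algorithm receives the same answers on both instances for $k/2-1$ rounds. It must therefore take at least $k/2$ rounds on the YES instance. ∎
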